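# Undecidability and universality in optimal transport with repulsive costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether the optimal Coulomb cost of three electrons with a given density on $\mathbb R^3$ is at most a given rational number. This holds even for axially symmetric densities of class $C^k$ described by finitely many polynomial inequalities. For $N\ge3$ and $d\ge2$, no algorithm decides whether such a density on $\mathbb R^d$, without the symmetry assumption, has an $N$-marginal plan with constant sum. For the repulsive harmonic cost in dimension $d\ge3$, we determine all computable affine images of the sets of minimizers. They are exactly the nonempty convex subsets of the Hilbert cube defined by a computable list of linear inequalities.

## Introduction

This paper asks how far one can describe the minimizers of
$$
(\mathcal{MK})\qquad \min\Big\{\int c(x_1,\dots,x_N)\,d\gamma\ :\ \gamma\in\Pi_N(\mu)\Big\},
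$$
where $\Pi_N(\mu)$ is the set of probability measures on $(\mathbb R^d)^N$ with all marginals equal to $\mu$. We consider the Coulomb cost, which governs the strongly correlated limit of Density Functional Theory [3, 5], and the repulsive harmonic cost:
$$
c_{\rm C}=\sum_{i<j}\frac1{|x_i-x_j|},\qquad c_w=-\sum_{i<j}|x_i-x_j|^2 .
$$

Both problems are well understood for two marginals, and the Coulomb problem is solved on the line [4]. Di Marino, Gerolin and Nenna [7] showed that for $N\ge3$ the harmonic problem can have fractal and diffuse minimizers. These arise when $\mu$ is *flat*, meaning that it has a plan along which $x_1+\dots+x_N$ is constant. They left open the characterization of flat measures, and they noted how little is understood about the Coulomb minimizers.

Flatness is known in probability as complete mixability. It has been characterized in special families, such as monotone densities on the line [19], and the general question is recorded as open in [20]. It has also been shown that Monge minimizers can fail to exist, for $c_w$ in [8] and for $c_{\rm C}$ in [15].

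Several computational obstructions are known. Discrete mixability is NP-complete [9], and some repulsive problems are NP-hard when $N$ grows [1]. Finite linear programs embed in three-way transportation problems [6]. Optimizers can depend non-computably on real-valued input [11]. Here $N$, $d$ and the cost are fixed, and the input is a finite list of integers describing an absolutely continuous marginal.

### Organization of this paper

Section 1 fixes the language. Section 2 converts assignment problems into flatness problems. Sections 3 and 4 treat the harmonic cost, and Section 5 treats the Coulomb cost. Section 6 draws a consequence for numerical methods.

### What is new?

1. *Flatness is undecidable* for every $N\ge3$ and $d\ge2$ (Theorem 3.3). Thus the characterization sought in [7] cannot be an algorithmic one.
2. *The Coulomb problem is undecidable in physical space*, already for three electrons and densities with $\sqrt\rho\in H^1$ (Theorem 5.3).
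3. *The sets of minimizers are universal.* Up to computable affine maps, they are as complicated as computability allows. We prove this for $c_w$ when $d\ge3$ (Theorem 4.4), and for $c_{\rm C}$ when $d\ge5$ (Theorem 5.4).

The simulation of several integers by one real parameter goes back to Richardson [17]. Theorem 4.4 is modelled on results for tilings and subshifts [10, 14]. Separating pieces of a marginal by large translations is also used in [8], and our use of convexity to enforce equality recalls Behrend [2].

## 1. What would a characterization be?

Since $c_w=|\sum x_i|^2-N\sum|x_i|^2$, Jensen's inequality shows that the optimal plans of a flat measure are exactly its *flat plans*, those with constant sum. The same holds for every cost $h(\sum x_i)$ with $h$ strictly convex [7, Section 4]. We say *$N$-flat* when $N$ needs to be specified.

Let $H=\{x_1+\dots+x_N=0\}$. A *cover* of a finite measure $\mu$ is a positive measure on $H$ whose $N$ marginals add up to $\mu$. By symmetrization, a centered probability measure is flat if and only if it has a cover.

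**Definition 1.1 (Semialgebraic density).** This is a density $g/\int g$, where $g\ge0$ is bounded and compactly supported, and the graph of $g$ is a finite Boolean combination of polynomial inequalities with integer coefficients. That description is the input of our algorithms.

**Definition 1.2 (Effective sets and maps).** A set $K\subset[0,1]^{\mathbb N}$ is an *effective convex set* if it is defined by a computable sequence of non-strict rational linear inequalities, each in finitely many variables.

A map $\Phi=(\Phi_i)$ from a set of plans to $[0,1]^{\mathbb N}$ is *computable affine* if, given $i$ and $j$, one can compute a Lipschitz function $\psi$, with a Lipschitz bound, such that $|\Phi_i(\gamma)-\int\psi\,d\gamma|\le2^{-j}$ on that set.

We first record what is always possible.

**Proposition 1.3.** *Let $\rho$ be a semialgebraic density and let $\mathrm{Opt}(\rho)$ be its set of optimal plans for $c_w$.*

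1. *Every computable affine image of $\mathrm{Opt}(\rho)$ is a nonempty effective convex set.*
2. *For $N=2$, flatness is decidable, and integrals of computable Lipschitz functions against the optimal plan are computable.*

*Proof.* Optimal values for computable Lipschitz costs can be approximated to any prescribed accuracy by discretization. By compactness,
$$
\max_{\mathrm{Opt}(\rho)}\int\psi\,d\gamma=\inf_{\Lambda>0}\Big\{\max_{\Pi_N(\rho)}\int(\psi-\Lambda c_w)\,d\gamma+\Lambda\min_{\Pi_N(\rho)}\int c_w\,d\gamma\Big\}.
$$
We can therefore enumerate the rational inequalities that hold strictly on the image. They define the image, because it is compact and convex.

For $N=2$ the optimal plan is unique by Brenier's theorem, so the formula applied to $\pm\psi$ computes its integrals. Flatness means that $\rho(x)=\rho(z-x)$ off a set with empty interior, for some $z$. Tarski's algorithm decides this. ∎

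Fix $k\ge2$, and let $\chi$ be the density of the mean of $k+2$ independent uniform variables on $[-1,1]^d$. It is even, piecewise polynomial, of class $C^k$, and positive inside the cube. It is $N$-flat for every $N\ge2$, because the uniform measure is [7].

The flat plans of a product $\mu\otimes\chi$ project onto those of $\mu$. This lets us raise the dimension in every statement on flatness. From now on $N\ge3$.

## 2. Flatness meets assignment problems

**Definition 2.1 (Scheme).** A *scheme* has finitely many *vertices* $v$, divided into *jobs* and *resources*. Each carries a bounded, compactly supported function $\rho_v\ge0$ on $\mathbb R^d$. The scheme also has finitely many *links*, each consisting of one job and $N-1$ distinct resources. Every vertex lies in some link.

A *solution* assigns to each link a positive measure on $H$, with coordinates indexed by the vertices of the link. The marginals received by $v$ must add up to exactly $\rho_v$ for a job, and to at most $\rho_v$ for a resource.

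We always assume that the jobs can be divided into two kinds, as follows.

* Every link of a job of the first kind contains a *private* resource, one that lies in no other link.
* The links of jobs of the second kind have pairwise disjoint sets of resources. Each of them shares at most one resource with any link of the first kind.

**Lemma 2.2 (Offsets).** *One can compute rationals $o_v$ such that, for every multiset made of one job and $N-1$ resources, $\sum o_v=0$ if the multiset is a link and $|\sum o_v|>N$ otherwise. If any two links differ in at least two vertices, one can also arrange that the $o_v$ of distinct jobs, or of distinct resources, differ by more than $2$.*

*Proof.* Identify multisets with integer vectors. Suppose such a multiset equals a rational combination $\sum t_e e$ of links.

For a link of the first kind, $t_e$ is the multiplicity of its private resource, hence a nonnegative integer. The multiplicity of a job is the sum of the $t_e$ over its links. So at most one link of the first kind has $t_e\ne0$.

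A link $e$ of the second kind has $N-1\ge2$ resources, so one of them lies outside that exceptional link. Its multiplicity is $t_e$. Thus all $t_e$ are nonnegative integers with sum $1$, and the multiset is a link.

A generic rational vector orthogonal to all links, multiplied by a large integer, now proves the first claim. For the second, suppose $u-v$ lay in the span of the links. Replacing $u$ by $v$ in a link would give another link, which is excluded. ∎

After a common rescaling, assume that all $\rho_v$ are supported in $[-1,1]^d$. Let $\alpha$ and $\beta$ be the sums of $\rho_v(\cdot-o_ve_1)$ over the jobs and over the resources, respectively. Assume $\int\beta\ge N\int\alpha>0$, and set
$$
\bar\lambda=\int\beta-(N-1)\int\alpha,\qquad \bar x=\frac1{\bar\lambda}\int x\,(\alpha+\beta)\,dx .
$$

**Proposition 2.3 (Closing a scheme).** *From the links alone one can compute a rational $A$ and compactly supported piecewise polynomial $C^k$ functions $\omega_1,\omega_2\ge0$ with the following properties. The function*
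$$
\rho(x)=\alpha\big(x+(N-1)Ae_1\big)+\beta(x-Ae_1)+\bar\lambda\,\omega_1(x)+\bar\lambda\,\omega_2\Big(x+\frac{\bar x}{N-2}\Big)\tag{2.1}
$$
*has zero first moment. In any cover of $\rho$, the tuples containing a job give a solution of the scheme. Every solution arises in this way.*

*Proof.* Since $\bar\lambda\ge\frac1N\int\beta$, the vector $\bar x$ is bounded in terms of the offsets. Put $\omega_2=(N-2)^{d+1}\chi((N-2)\,\cdot)$. Let $\Theta$ be the measure on $H$ with density $\Lambda_0\prod_{i<N}\chi(x_i/L_0)$ in the coordinates $x_1,\dots,x_{N-1}$. Let $\omega_1$ be $\chi(\cdot+Ae_1)$ plus the sum of the marginals of $\Theta$.

The constants $L_0,\Lambda_0$ are chosen below, and then $A$ is taken much larger than $L_0$ and the offsets. The first moment of $\rho$ vanishes by the definitions of $\bar\lambda$ and $\bar x$.

*From covers to solutions.* Label each point of a tuple by a vertex, or by the last two terms of (2.1). Draw the label with probability proportional to the corresponding density at that point. In the direction $e_1$, jobs lie near $-(N-1)A$, resources lie near $A$, and everything else lies near $0$ or $-A$. So a tuple containing a job contains $N-1$ resources. By Lemma 2.2 its labels form a link. Undoing the translations gives a solution.

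*From solutions to covers.* Translate a given solution into place. The unused part $\lambda$ of $\beta$ has mass $\bar\lambda$. Its barycenter is $\bar x$, because every tuple has sum zero.

Take $x$ distributed according to $\lambda$ and an independent $U$ with law $\chi$, and add the tuples
$$
(x+Ae_1,\ U-Ae_1,\ z,\dots,z),\qquad z=-\frac{x+U}{N-2}.
$$
They use up $\lambda$ and the term $\bar\lambda\chi(\cdot+Ae_1)$. Their last $N-2$ marginals add up to $\bar\lambda\,(\omega_2*\lambda')(\cdot+\frac{\bar x}{N-2})$. Here $\lambda'$ is a centered probability measure whose support is bounded in terms of the offsets.

By Taylor's formula,
$$
\omega_2*\lambda'-\omega_2=\sum_{a,b}\partial_a\partial_bh_{ab},\qquad h_{ab}(z)=\int\!\!\int_0^1(1-t)\,y_ay_b\,\omega_2(z-ty)\,dt\,d\lambda'(y).
$$
Let $D_a$ and $D'_b$ be the derivatives on $H$ along $(e_a,-e_a,0,\dots)$ and $(e_b,0,-e_b,0,\dots)$. Define the signed density
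$$
\Sigma=\sum_{a,b}D_aD'_b\Big[h_{ab}\Big(x_1+\frac{\bar x}{N-2}\Big)\prod_{1<i<N}\chi(x_i)\Big].
$$
We have $D_aD'_b\sum_i\psi(x_i)=\partial_a\partial_b\psi(x_1)$. Integrating by parts, the marginals of $\Sigma$ add up to $(\omega_2*\lambda'-\omega_2)(\cdot+\frac{\bar x}{N-2})$.

The size and support of $\Sigma$ are bounded independently of the solution. So we can choose $L_0,\Lambda_0$ with $\Theta\ge|\Sigma|$. Adding $\bar\lambda(\Theta-\Sigma)$ completes the cover. ∎

## 3. Multi-marginal OT with repulsive harmonic cost: flatness

### 3.1. Computing fractional parts

Here $d=1$, and $\{x\}$ is the fractional part of $x$. A *ladder* consists of a step $\sigma\le\frac12$, an interval $I=[\ell,\ell+|I|)$ with $\ell\ge1$ and $|I|<\sigma$, and a piecewise polynomial function $F:[0,\sigma)\to[0,1]$. Set
$$
g(x)=F(\{x\}\bmod\sigma)\quad\text{if }\{x\}<\tfrac12,\qquad g(x)=0\quad\text{otherwise}.
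$$

Given finitely many ladders and numbers $b,\tau,\Lambda>0$, we build a scheme. There is one common resource, the *sink*, with density $b$ on $[0,1]$. Each ladder has a resource $R$ with density $1$ on $[0,\ell)$. It also has three jobs, in which the *position* $x$ is placed at the point $-x$.

| Positions | Density | First link | Second link |
|---|---|---|---|
| $[1,\ell+\lvert I\rvert)$ | $1$ | $R$, step $0$ | $R$, step $1$ |
| $[\sigma,\frac12)$, if nonempty | $1$ | $R$, step $0$ | $R$, step $\sigma$ |
| $[0,\sigma)$ | $F$ | $R$, step $0$ | sink |

A link with step $a$ is completed by $N-2$ private resources of density $\Lambda$ on $\frac1{N-2}[a-\tau,a+\tau]$. It therefore sends position $x$ to a point of $R$ within $\tau$ of $x-a$. A link to the sink is completed in the same way, using $\frac1{N-2}[-1,1]$.

All jobs are of the first kind. Finally, we convolve every density with $\tau^{-1}\chi(\cdot/\tau)$.

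**Lemma 3.1.** *Suppose $\Lambda\ge N((\ell_j+1)/\tau+2)$ for every ladder $j$. The scheme has a solution if $\sum_j\int_{I_j}g_j\le b$. It has no solution if*
$$
\sum_j\int_{I_j}g_j>b+6(N+1)\tau\sum_j(\ell_j+\sigma_j^{-1}+2).
$$

*Proof.* Move each point of $I$ down by $1$ while it is at least $1$, and then down by $\sigma$ while it lies in $[\sigma,\frac12)$. Let $O$ be the union of these orbits. Distinct orbits never meet, because $|I|<\sigma\le\frac12$.

The interval $I$ splits into at most three pieces that move rigidly. So $O$ is a union of at most $3(\ell+\sigma^{-1}+2)$ intervals. The jobs with positions in $O$ have mass $|O|-|I|+\int_Ig$, whereas $R$ has mass $|O|-|I|$ on $O$.

Suppose first that $\sum_j\int_{I_j}g_j\le b$, and work before the convolution. Send positions outside $O$ along their first link, and positions in $O$ along their second. With exact steps, $R$ is not overloaded, and the sink receives mass $\sum_j\int_{I_j}g_j$.

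To respect the private resources, cut the positions using a given step by a grid of mesh $\tau$. Couple the job on each piece independently with its own translate. Give the $N-2$ private coordinates the common value that makes the sum zero. Each piece adds at most $N-2$ to their densities, so $\Lambda$ suffices. For the sink, use the independent coupling with the uniform law on $[0,1]$.

Adding an independent flat tuple with marginals $\tau^{-1}\chi(\cdot/\tau)$ gives a solution of the convolved scheme.

Conversely, suppose the convolved scheme has a solution. Disintegrate each convolution to remove the noise. We obtain an assignment for the original densities whose tuples have sums in $[-N\tau,N\tau]$. A job positioned in $O$ then uses either the sink or a point of $R$ within $(N+1)\tau$ of $O$. Comparing masses and summing over the ladders contradicts the displayed inequality. ∎

### 3.2. Diophantine equations

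By Matiyasevich's theorem [12], no algorithm decides whether a nonconstant polynomial $P\in\mathbb Z[y_1,\dots,y_q]$ has a zero in positive integers.

**Proposition 3.2.** *Fix rationals $s_0<s_1$ and $\epsilon_0>0$. From $P$ one can compute a rational polynomial probability density $\nu$, positive on $(s_0,s_1)$, and centered probability densities $\rho_s$ on $[-\epsilon_0,\epsilon_0]$, such that:*

1. *the function $\nu(s)\rho_s(p)$, extended by zero, is semialgebraic and of class $C^k$;*
2. *if $P$ has no zero in positive integers, every $\rho_s$ is $N$-flat;*
3. *otherwise, $\rho_s$ fails to be $N$-flat for all $s$ in some interval.*

*Proof.* By polarization, write
$$
P(y)^2=\sum_jc_j(a_j\cdot y)^{e_j},\qquad c_j\in\mathbb Q,\quad a_j\in\mathbb N_0^q\setminus\{0\}.
$$
Let $|a_j|$ be the sum of the entries of $a_j$, and let $B=\max_j|a_j|$. For a real parameter $M\ge M_0$, put $D=2\deg P+1$, $E=D+3$, and
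$$
\theta=M^{-D},\quad \eta=M^{-D-3},\quad \ell_i=M^{Ei},\quad C_j=|c_j|(BM)^{e_j},\quad W=\sum_jC_j .
$$
Choose $M_0>2B$ so large that $4\theta W\le1$ and $\theta\sum_i|\partial_iP|\le\frac14$ on $[0,M+1]^q$. Use the following ladders.

* For each $i$: the interval $[\ell_i,\ell_i+\eta)$, with $\sigma=\frac12$ and $F$ the indicator of $[\frac1{2M^2},\frac1M]$.
* For each $i$: the same interval, with $\sigma=M^{-2}$ and $F$ the indicator of $\{x:\operatorname{dist}(M^2x,\mathbb Z)\le\theta\}$.
* For each $j$: the interval $[a_j\cdot\ell,\ a_j\cdot\ell+|a_j|\eta)$, with $\sigma=\frac12$ and
$$
F(x)=\theta|a_j|^{-1}\big(C_j-c_j(M^2x)^{e_j}\big)\mathbf 1_{[0,B/M]}(x).
$$

Parametrize each interval affinely by $t\in[0,\eta)$. The sum of the integrals in Lemma 3.1 becomes $\int_0^\eta G(t)\,dt$, where $G$ is the sum of the ladders' contributions.

Put $y_i(t)=M^2\{\ell_i+t\}$. Call $t$ *good* if every $y_i(t)$ lies in $[\frac12,M]$ and within $\theta$ of an integer. Then
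$$
G(t)=2q+\theta\big(W-P(y(t))^2\big)\ \text{ for good }t,\qquad G(t)\le2q-1+2\theta W\le2q-\tfrac12\ \text{ otherwise}.
$$
Set $b=\eta\big(2q+\theta(W-\frac12)\big)$. Choose $\tau$ to be a negative power of $M$ that makes the error term in Lemma 3.1 smaller than $\theta\eta/4$. Choose $\Lambda$ to be a power of $M$ large enough for Lemma 3.1 and for the mass condition of Proposition 2.3.

If $P$ has no zero, then $|P(y(t))|\ge\frac34$ for good $t$. Hence $\int G\le b$, and the scheme has a solution for every $M$.

Now suppose $P(n)=0$. Take $M_1$ large and put $\epsilon=\frac12(M_1+1)^{-D-2}$. On $[M_1,M_1+1]$, the function $\psi_i(M)=M^{Ei}-n_iM^{-2}$ has derivative comparable to $M_1^{Ei-1}$.

We choose nested intervals, the $i$-th being mapped by $\psi_i$ onto $[m_i,m_i+\epsilon]$ for some integer $m_i$. The first exists because $\psi_1$ increases by more than $2$. On the $i$-th, $\psi_{i+1}$ increases by at least a constant times $\epsilon M_1^E$. This exceeds $2$ for large $M_1$, so the choice can be continued.

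For $M$ in the last interval, $|y_i(t)-n_i|\le\theta$ for all $i$ and $t$. Every $t$ is then good, and $P(y(t))^2\le\frac1{16}$. Thus $\int G\ge b+\frac7{16}\theta\eta$, and the scheme has no solution.

Rescale by a power of $M$ and apply Proposition 2.3. The links do not depend on $M$. Before the convolution, all coefficients and breakpoints are rational functions of $M$, and so are $\bar\lambda$ and $\bar x$. The resulting normalized density is therefore semialgebraic and $C^k$ jointly in $(M,p)$. Its derivatives up to order $k$ are bounded by a computable power of $M$, and its support is bounded uniformly.

Rescale it into $[-\epsilon_0,\epsilon_0]$ and put $M=M_0(s_1-s_0)/(s-s_0)$. Finally, take $\nu$ proportional to a sufficiently high power of $(s-s_0)(s_1-s)$. ∎

**Theorem 3.3 (Flatness is undecidable).** *Let $N\ge3$, $d\ge2$ and $k\ge2$. No algorithm decides whether a semialgebraic density of class $C^k$ on $\mathbb R^d$ is $N$-flat.*

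*Proof.* It suffices to take $d=2$. Apply Proposition 3.2 with $[s_0,s_1]=[1,2]$. Draw $s$ according to $\nu$ and $p$ according to $\rho_s$. Let $\mu$ be the law of the point that equals $(p,s)$ with probability $1-\frac1N$, and $(p,-(N-1)s)$ otherwise. It is centered and has a semialgebraic $C^k$ density.

If every $\rho_s$ is flat, choose flat plans measurably in $s$. Attach the second coordinates $(s,\dots,s,-(N-1)s)$, integrate in $s$ and symmetrize. This gives a flat plan for $\mu$.

Conversely, a tuple in $H$ made of points of the support contains exactly one point of the second type. Its parameter $s$ is the mean of the other $N-1$ parameters. In a flat plan, $s$ has law $\nu$, and the average of the laws of the other parameters is also $\nu$. Equality in Jensen's inequality for $s^2$ forces all $N$ parameters to coincide. Disintegration then shows that almost every $\rho_s$ is flat.

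Thus $\mu$ is flat exactly when $P$ has no zero in positive integers. ∎

## 4. Multi-marginal OT with repulsive harmonic cost: the set of minimizers

### 4.1. Linear systems on a quadrant

Write $|n|=n_1+n_2$ for $n\in\mathbb N_0^2$, and put $\delta'=(2,-1)$ and $\delta''=(-1,2)$. A *rectangle* is a product of two integer intervals, possibly infinite.

**Definition 4.1 (System).** A *system* has finitely many unknowns $f:\mathbb N_0^2\to[0,1]$ and finitely many constraints
$$
\sum_ic_if_i(n+\delta_i)\le b\qquad\text{for all }n\in R .
$$
Here $c_i,b\in\mathbb Q$, $\delta_i\in\{0,\delta',\delta''\}$, and $R$ is a rectangle in $\mathbb N_0^2$ with $R+\delta_i\subset\mathbb N_0^2$. An *almost solution with constant $C$* violates each constraint by at most $C2^{-|n|}$.

**Lemma 4.2.** *From an effective convex set $K$ one can compute a system, one of its unknowns $y$, and points $n(i,j)$, with the following properties. For every almost solution, the limits $x_i=\lim_jy(n(i,j))$ exist, at a rate computable from $C$, and $x\in K$. Every $x\in K$ is obtained from an exact solution.*

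*Proof.* Form *terms* from the symbols $0,1,x_0,x_1,\dots$ using a binary operation $\langle\cdot,\cdot\rangle$, and number them computably. Give each term $t$ a variable $z_t\in[0,1]$. Impose $z_0=0$, $z_1=1$ and $2z_{\langle t,t'\rangle}=z_t+z_{t'}$.

After clearing denominators and padding with zeros, each inequality defining $K$ compares two averages of $2^p$ symbols. It therefore reads $z_t\le z_{t'}$. So $K$ is the projection of the set defined by finitely many *rules*
$$
\sum_ic_i\,z_{\varphi_i(m)}\le b\qquad\text{for all }m\in\mathbb N_0,\tag{4.1}
$$
where the $\varphi_i$ are total computable functions.

We use Minsky's simulation of register machines by two counters [13, Chapter 14]. Registers are stored as exponents of primes. Each instruction multiplies or divides the code by a fixed prime, by transferring it between the counters. We compute $\varphi$ in the register of the prime $3$, leave the prime $2$ untouched, and clear the work registers at the beginning and at the end.

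The resulting program maps $(a,0)$, for $a\ge1$, to $(a',0)$ with $\operatorname{val}_3(a')=\varphi(\operatorname{val}_3(a))$. It maps $(2^j3^m,0)$ to $(2^j3^{\varphi(m)},0)$. During the latter run, the sum of the counters stays above $2^j/C'-C'$, where $C'$ depends only on the program.

Let $n\ge(1,1)$ represent the counters $\lfloor(n_1-1)/3\rfloor$ and $\lfloor(n_2-1)/3\rfloor$. Zero tests are then tests of membership in rectangles. Since
$$
(3,0)=\delta'+\delta''+\delta',\qquad(0,3)=\delta''+\delta'+\delta'',
$$
each increment or decrement takes three moves by $\pm\delta',\pm\delta''$, all within $\mathbb N_0^2$.

Give each state $q$ of the resulting automaton an unknown $f_q$. For a transition from $q$ to $q'$ with move $\delta$, impose $f_q(n)=f_{q'}(n+\delta)$ wherever the transition applies. For a negative move, write this constraint at the point $n+\delta$. At the halting state, impose $f_q=y$.

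On the ray $\{n_1\ge4,\ n_2=1\}$, impose (4.1) with $z_{\varphi_i(m)}$ replaced by the unknown of the initial state of the program for $\varphi_i$. Add one more program, which doubles the first counter, and impose on the ray that the unknown of its initial state equals $y$.

Given $z$ satisfying the rules, set $y(1+3a+i,1)=z_{\operatorname{val}_3(a)}$ for $a\ge1$ and $0\le i\le2$, and set $y=0$ elsewhere. Let $f_q(n)$ be the value of $y$ where the run from $(q,n)$ halts, or $0$ if it does not halt. This is an exact solution.

Given an almost solution, put $Y_j(m)=y(1+3\cdot2^j3^m,1)$. A halting run never repeats a configuration. The total error along a run started at $(2^j3^m,0)$ is thus at most a constant times
$$
e_j=\sum_{|n|\ge2^j/C'-C'}2^{-|n|},
$$
after enlarging $C'$ if necessary. Hence $Y_j$ satisfies (4.1) up to $O(e_j)$, and $|Y_{j+1}-Y_j|=O(e_j)$. So $Y_j$ converges at a computable rate to a solution of the rules. Take $n(i,j)=(1+3\cdot2^j3^m,1)$, where $m$ is the number of the term $x_i$. ∎

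### 4.2. Realization in three dimensions

**Proposition 4.3.** *From a system one can compute a centered semialgebraic density on $\mathbb R^3$, a constant $C$, and a computable affine map $\gamma\mapsto(f^\gamma(n))_{f,n}$ on its flat plans, such that:*

1. *every flat plan gives an almost solution with constant $C$;*
2. *every exact solution is given by some flat plan.*

*Proof. Step 1: normal form.* Put $w_0=1$ and $w_{\delta'}=w_{\delta''}=8^{-9}$. Call $f$ and $1-f$ *literals*. Clear denominators, split coefficients into repeated terms, and add pairs $f(n)+(1-f(n))$ if needed. Each constraint then has at least one term and takes the form
$$
\sum_iw_{\delta_i}\,l_i(n+\delta_i)\le b,\qquad b>0,\tag{4.2}
$$
with literals $l_i$.

Replace the occurrences of each unknown by distinct copies $f^1,f^2,\dots$, and add the cyclic constraints $f^a(n)+(1-f^{a+1}(n))\le1$. Every literal now occurs in at most two terms. Exact solutions correspond to each other, and almost solutions of the new system give almost solutions of the old one.

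*Step 2: cells.* In this proof, $|\cdot|$ is the maximum norm on $\mathbb R^2$ and $\|\cdot\|$ is the Euclidean norm. Let
$$
\Omega=\{\xi=(u_1^2u_2,\,u_1u_2^2):0<u_1,u_2\le1\}.
$$
Let $Q_n\subset\Omega$ be the cell given by $2^{-n_i-1}<u_i\le2^{-n_i}$. Writing $\kappa=2^{-n_1-n_2}$, we have
$$
\kappa^2/16\le\xi_i\le\kappa,\qquad\xi_1\xi_2\le\kappa^3\qquad\text{on }Q_n .
$$
Let $\mathfrak m=(\xi_1\xi_2)^8d\xi$ and $r(\xi)=\varepsilon(\xi_1\xi_2)^3$, where $\varepsilon=2^{-22}N^{-2}$. Associate the following data with each shift.

| $\delta$ | $T$ | $h(\xi)$ | $v$ |
|---|---|---|---|
| $0$ | $\mathrm{Id}$ | $\xi_1$ | $0$ |
| $\delta'$ | $\operatorname{diag}(\frac18,1)$ | $\xi_1$ | $(\frac78,0)$ |
| $\delta''$ | $\operatorname{diag}(1,\frac18)$ | $\xi_2$ | $(0,\frac78)$ |

Then $TQ_n=Q_{n+\delta}$, $\mathfrak m(TS)=w_\delta\,\mathfrak m(S)$ for every Borel set $S$, and $\xi-T\xi=h(\xi)v$.

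For a map $X:\Omega\to\mathbb R^3$, let $[X]$ be the image of $\mathfrak m\otimes\mathrm{Leb}_{[0,1]}$ under $(\xi,\vartheta)\mapsto X(\xi)+\vartheta r(\xi)e_3$. We call $\xi$ the *parameter* of the image point. A subscript $R$ restricts $\xi$ to $\bigcup_{n\in R}Q_n$.

A *tube of direction $v$* is a resource with constant density $\Lambda$ on $-\frac1{N-2}W_v$, where
$$
W_v=\{(tv+y,\,t):0\le t\le4,\ |y|\le2^{14}\varepsilon t^3\}.
$$

*Step 3: the scheme.*

* Each literal has $N-1$ resources, its *ports*, each equal to $[(\xi,\|\xi\|^2)]$.
* Each unknown $f$ has a job, the image of that same measure under $x\mapsto-(N-1)x$. It has two links, one with the ports of $f$ and one with the ports of $1-f$.
* Each constraint (4.2) has a resource $b\,[(\xi,0)]_R$.
* Each term of that constraint has a job $w_\delta[(-T\xi,h(\xi))]_R$, its *relay*. One link joins the relay to a port of its literal and to $N-2$ private tubes of direction $0$. Different terms use different ports. The other link joins the relay to the resource of the constraint and to $N-2$ private tubes of direction $v$.

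Relays are of the first kind, and the other jobs are of the second kind. Any two links differ in at least two vertices. All densities are polynomial on semialgebraic sets and have rational masses and moments.

For large $\Lambda$, Proposition 2.3 gives a semialgebraic density in which the vertices occupy disjoint cubes. A flat plan $\gamma$ determines a solution of the scheme. Define $f^\gamma(n)$ as the mass of the link of the literal $f$ whose job has parameter in $Q_n$, divided by $\mathfrak m(Q_n)$.

Up to a computable factor, this is the $\gamma$-measure of a finite union of products of semialgebraic sets. Since the marginals are fixed and bounded, approximating the indicators by Lipschitz functions shows that the map is computable affine.

*Step 4: exact solutions give plans.* Over $Q_n$, assign the fraction $l(n)$ of the job of an unknown to the link of the literal $l$. Use the tuples $(-(N-1)x,x,\dots,x)$.

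For a relay with literal $l$, send the fraction $1-l(n+\delta)$ of its mass over $Q_n$ to its port, over $TQ_n$. Send the remaining fraction to the constraint, over $Q_n$. The ports are not overloaded, and by (4.2) neither are the resources of the constraints.

To define these couplings, cut $Q_n$ by a grid of mesh $\varepsilon\kappa^6$. For each piece $S$, couple the relay over $S$ independently with the port over $TS$, or with the constraint over $S$. Give the tube coordinates the common value that makes the sum zero.

The sum of the two coupled points has height $t\in[\kappa^2/16,4]$. Its horizontal part is within $3\varepsilon\kappa^6\le2^{14}\varepsilon t^3$ of $0$, respectively of $tv$. So the tube coordinates do lie in the tubes.

Each piece adds at most $N^3\varepsilon^{-1}\kappa^{15}$ to the density received by a tube. The cell $Q_n$ contains at most $9\varepsilon^{-2}\kappa^{-10}$ pieces. Since $\sum_n\kappa^5<\infty$, a computable $\Lambda$ suffices. Proposition 2.3 and symmetrization now prove assertion 2.

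*Step 5: plans give almost solutions.* Consider a tuple in a link whose job has parameter $\xi\in Q_n$.

For the job of an unknown, the parameters $\xi^a$ of the ports have mean $\xi$. The third coordinate then gives
$$
\sum_a\|\xi^a-\xi\|^2\le(N-1)r(\xi)=O(\kappa^9).
$$

For a relay, let $\xi'$ be the parameter of the port or of the constraint. The sum of these two points lies in the convex hull of the relevant $W_v$. It therefore equals $(tv+y,t)$ with $0\le t\le4$ and $|y|\le t^3/256\le t/16$.

In a link to a port, $\xi'=T\xi+y$ and $t\le2|\xi|+3|\xi'|$. Hence $t\le7\kappa$, and $\xi'-T\xi=O(\kappa^3)$.

In a link to a constraint, $\xi'=\xi+(t-h(\xi))v+y$, with $0\le t-h(\xi)\le r(\xi)+r(\xi')$. Since $r(\xi')\le\varepsilon|\xi'|$ and $|\xi'|\le|\xi|+2t$, we get $t\le3\kappa$. Thus $|\xi'|=O(\kappa)$ and $r(\xi')=O(\kappa^6)$, which gives $\xi'-\xi=O(\kappa^3)$.

For small $\kappa$, a displacement of size $O(\kappa^3)$ changes $\log u_1$ and $\log u_2$ by $O(\kappa)$. In these logarithmic coordinates, $Q_n$ is a square of fixed size and $\mathfrak m$ has an exponential density. So all but a fraction $O(\kappa)$ of each job over $Q_n$ is linked to the intended cells. For the finitely many remaining cells this is trivial, after enlarging the constant.

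It follows that a port of $l$ receives, over $Q_n$, at least the fraction $l^\gamma(n)-O(\kappa)$ of its capacity from the job of its unknown. A relay must therefore send at least
$$
w_\delta\,\mathfrak m(Q_n)\big(l^\gamma(n+\delta)-O(\kappa)\big)
$$
to its constraint over $Q_n$. The capacity there is $b\,\mathfrak m(Q_n)$. Summing over the terms gives (4.2) up to $O(\kappa)$, with computable constants. ∎

**Theorem 4.4 (Universality).** *Let $N\ge3$ and $d\ge3$. From an effective convex set $K$ one can compute a semialgebraic density $\rho$ on $\mathbb R^d$ and a computable affine map that sends the flat plans of $\rho$ onto $K$.*

*Consequently, the computable affine images of the sets $\mathrm{Opt}(\rho)$, with $\rho$ semialgebraic, are exactly the nonempty effective convex sets.*

*Proof.* Apply Proposition 4.3 to the system of Lemma 4.2, and put $\Phi_i(\gamma)=\lim_jy^\gamma(n(i,j))$. Raise the dimension if necessary. If $K\ne\emptyset$, then $\rho$ is flat, so its flat plans are its optimal plans. The converse is Proposition 1.3. ∎

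## 5. Multi-marginal OT with Coulomb cost

In this section $N=3$. We embed flatness in the freedom to rotate an optimal configuration. For the radial reduction see [16], and for the expansion near a thin shell see [18].

**Lemma 5.1 (Rotating triangles).** *There are rationals $1<s_0<s_1<2$ and positive analytic semialgebraic functions $r_i,a_i$ on $[s_0,s_1]$, $i=1,2,3$, with the following properties. The $r_i$ have nonvanishing derivatives and disjoint ranges, and the $a_i$ satisfy the strict triangle inequalities.*

*There is also a continuous function $u$ on the union of these ranges, with $\sum_iu(r_i(s))=s$, such that*
$$
c_{\rm C}(x_1,x_2,x_3)\ge\sum_iu(|x_i|)
$$
*whenever all $|x_i|$ lie in this union. Equality holds exactly when, after a permutation and for some $s$,*
$$
|x_i|=r_i(s),\qquad\sum_ia_i(s)\frac{x_i}{|x_i|}=0 .\tag{5.1}
$$

*Proof.* Let $\phi(r,r',\theta)=(r^2+r'^2-2rr'\cos\theta)^{-1/2}$. For radii near $(1,1,1)$, the equilateral triangle continues to a nondegenerate critical point of the planar angular energy. The directions $\omega_i$ and the critical value $V(r_1,r_2,r_3)$ can be chosen analytic and semialgebraic.

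Define $a_i>0$ by $a_ia_j=\partial\phi/\partial(\cos\theta)$, evaluated at the pair $i,j$. Criticality says that $a_ia_j\sin\theta_{ij}$ is the same for the three consecutive angles, which gives $\sum a_i\omega_i=0$. Since $\phi$ is convex in $\cos\theta$, all unit vectors $\omega'_i\in\mathbb R^d$ satisfy
$$
c_{\rm C}(r_1\omega'_1,r_2\omega'_2,r_3\omega'_3)\ge V+\tfrac12\Big|\sum_ia_i\omega_i'\Big|^2 .
$$
The equation $\sum a_i\omega'_i=0$ determines the three angles. So $V$ is the minimum at fixed radii, and it is attained exactly when this equation holds.

At $(1,1,2\pi/3)$,
$$
(\phi_{rr'},\phi_{r\theta},\phi_{\theta\theta})=3^{-3/2}\big(\tfrac74,\tfrac{\sqrt3}4,\tfrac54\big).
$$
Eliminating the angles to second order gives $\partial_{12}V(1,1,1)=\phi_{rr'}+\phi_{r\theta}^2/(3\phi_{\theta\theta})=\sqrt3/5$. Hence, for some quadratic polynomial $q$,
$$
V(1+t_1,1+t_2,1+t_3)=\sum_iq(t_i)+\frac{\sqrt3}{10}(t_1+t_2+t_3)^2+O(|t|^3).
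$$

Take $\varrho=(1+\eta,1+2\eta,1-3\eta)$ with $\eta>0$ small and rational. Among triples drawn with repetition from $\{1,2,-3\}$, only the permutations of $(1,2,-3)$ have sum zero. So there are algebraic numbers $u_i$ with $V(\varrho_i,\varrho_j,\varrho_l)\ge u_i+u_j+u_l$, and equality holds exactly when $i,j,l$ are distinct.

Near $\varrho_i$, for $i=1,2$, put
$$
u(r)=u_i+\partial_iV(\varrho)(r-\varrho_i)-\tfrac B2(r-\varrho_i)^2,
$$
with $B$ large and rational. For $r_3$ near $\varrho_3$, the function $V-u(r_1)-u(r_2)$ is strictly convex in $(r_1,r_2)$ near $(\varrho_1,\varrho_2)$. Let $u(r_3)$ be its minimum.

The minimizer is analytic and semialgebraic in $r_3$, with $dr_i/dr_3=-\partial_{i3}V/B+O(B^{-2})\ne0$. By continuity, on small neighborhoods of the $\varrho_i$ we have $V\ge\sum u(r_i)$, with equality only on this curve and its permutations.

Along the curve, $dV/dr_3=\partial_3V+O(1/B)\ne0$. We can therefore parametrize it by $s=V$, which is close to $\sqrt3$, and restrict $s$ to a rational interval. ∎

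Let $d\ge3$. Choose a rational $\epsilon_0>0$ so small that the numbers $b_i=(a_i(s)^2-|p_i|^2)^{1/2}$ are positive and satisfy the strict triangle inequalities for all $s$ and all $p_i\in[-\epsilon_0,\epsilon_0]^{d-2}$.

Let $\nu$ be a probability density on $[s_0,s_1]$, and let $(\mu_s)$ be a measurable family of centered probability measures on that cube. Define $\hat\mu$ as the law of
$$
\frac{r_i(s)}{a_i(s)}\Big(p,\ \sqrt{a_i(s)^2-|p|^2}\ \zeta\Big)\in\mathbb R^{d-2}\times\mathbb R^2 .\tag{5.2}
$$
Here $s\sim\nu$ and $p\sim\mu_s$, while $i\in\{1,2,3\}$ and $\zeta\in S^1$ are uniform and independent.

**Lemma 5.2 (Lifting).** *The optimal Coulomb cost of $\hat\mu$ is at least $E=\int s\,\nu(s)\,ds$. Equality holds if and only if $\mu_s$ is $3$-flat for $\nu$-almost every $s$.*

*If $\mu_s=\mu$ is constant and flat, reading off $p$ in each of the three shells maps the optimal plans of $\hat\mu$ onto the flat plans of $\mu$.*

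*Proof.* Integrating Lemma 5.1 gives the lower bound. A plan attains it exactly when it is concentrated on (5.1).

Order the points of such a plan by shell. Each pair $(s,p_i)$ has law $\nu(s)\,ds\,\mu_s(dp)$, and the first $d-2$ coordinates of (5.1) give $\sum p_i=0$. Disintegration yields a flat plan for almost every $s$.

Conversely, draw $s$ and then a flat triple $(p_i)$ for $\mu_s$. Choose unit vectors $\zeta_i\in S^1$ with $\sum b_i\zeta_i=0$, and rotate them by a common independent uniform angle. The three points (5.2) satisfy (5.1). A random permutation of them has marginals $\hat\mu$. ∎

For each $i$, the map $(s,p,\zeta)\mapsto$ (5.2) is an analytic semialgebraic diffeomorphism onto its image. So $\hat\mu$ has a semialgebraic density whenever the law of $(s,p)$ does, with the same $C^k$ regularity.

**Theorem 5.3 (The Coulomb problem is undecidable).** *Let $d\ge3$ and $k\ge2$. No algorithm decides, given a semialgebraic $C^k$ density $\rho$ on $\mathbb R^d$ and a rational number $E$, whether*
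$$
\min_{\gamma\in\Pi_3(\rho)}\int c_{\rm C}\,d\gamma\le E .
$$
*For $d=3$, this remains true for axially symmetric densities.*

*Proof.* Apply Lemma 5.2 to the family of Proposition 3.2, multiplied by rescaled copies of $\chi$ if $d>3$. The number $E$ is rational. The inequality holds exactly when $P$ has no zero in positive integers. ∎

These densities are physically admissible: a nonnegative, compactly supported $C^2$ function has a Lipschitz square root. Moreover, $E$ is the optimal cost of the spherical average of $\rho$, as one sees by rotating the triangles (5.1) uniformly. It is thus undecidable whether a density has the same strictly correlated energy as its spherical average.

**Theorem 5.4.** *Let $d\ge5$. Every nonempty effective convex set is a computable affine image of the set of optimal three-marginal Coulomb plans of a semialgebraic density on $\mathbb R^d$.*

*Proof.* Take the density of Theorem 4.4 in dimension $d-2$, rescale it, and apply Lemma 5.2 with $\nu$ uniform. The map that reads off $p$ is computable and Lipschitz on each shell. ∎

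## 6. Numerics

Let $W_1$ be the Wasserstein distance between plans.

**Corollary 6.1.** *For each $N\ge3$ there is a flat semialgebraic density $\rho$ on $\mathbb R^3$ with the following property. No algorithm, given $j$, produces a finitely supported rational probability measure within $W_1$-distance $2^{-j}$ of $\mathrm{Opt}(\rho)$. The same holds for the three-marginal Coulomb problem with some semialgebraic density on $\mathbb R^5$.*

*Proof.* Let $A_0$ and $A_1$ be the sets of programs that halt with output $0$ and $1$, respectively. By diagonalization, no computable set separates them. Apply Theorem 4.4 or Theorem 5.4 to
$$
K=\{x:\ x_i=0\text{ for }i\in A_0,\quad x_i=1\text{ for }i\in A_1\}.
$$
Given $i$, the supposed algorithm would compute $\Phi_i(\gamma)$ within $\frac13$ for some optimal plan $\gamma$. Comparing the result with $\frac12$ would separate $A_0$ from $A_1$. ∎

This applies to the discretized entropic method of [7, Section 6]. Choose the grids, regularization parameters and iteration counts in any computable way. For this one density, the distance from the computed plans to the optimal set is not bounded by any computable sequence tending to zero.

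## 7. Conclusion

With two marginals, flatness is decidable and the harmonic minimizer is computable. With three marginals, both properties fail, and the optimal Coulomb energy in $\mathbb R^3$ cannot be compared algorithmically with a rational number.

The densities constructed here are specially designed. Our results do not exclude criteria for restricted classes of densities, nor the approximation of optimal values.

We have not settled whether flatness is decidable on the line, or whether Theorem 5.4 holds in dimensions $3$ and $4$. We also do not know whether the existence of a Monge minimizer is decidable.
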